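# Distributed Fixed Point Seeking for Non-Conservative Biased Stochastic Operators: The Exact Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fixed point seeking for a sum-separable Lipschitz operator over a network with biased stochastic oracles, compressed messages and skipped communication rounds. The existing guarantee for expansive operators requires every local operator to be a gradient field. We remove this requirement, together with the bounded second moment assumption and the logarithm in the rate. Let $\omega$ bound the antisymmetric part of the Jacobian of the global operator, and let $-\Delta$ bound its surrogate function from below. With a new step size rule, the distributed Krasnosel'skiĭ–Mann iteration has mean squared residual at most
$$\frac{\beta^2+P\zeta^2+\frac4\pi\omega\Delta}{1-P}+\mathcal O\Big(\frac1{\sqrt T}\Big),$$
where $\beta,P$ measure bias and $\zeta$ measures heterogeneity. When the Lipschitz constant is large, the first term is optimal, including its constants. Improving it by any fixed factor takes exponentially many oracle calls in the dimension, for every randomized algorithm. The constant $4/\pi$ comes from the isoperimetric inequality.

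## 1 Introduction

Many problems in networked optimization and games ask for a fixed point of an average of privately held operators. Distributed Krasnosel'skiĭ–Mann (KM) iterations solve this problem for non-expansive operators (Li and Xie, 2020). Li et al. (2026) recently treated expansive operators with biased oracles, compression and period skipping. Their Theorem 1 bounds the mean squared residual by
$$\mathcal O\Big(\frac{\ln T}{\sqrt T}\Big)+\mathcal O\Big(\frac{\beta^2+2P\zeta^2}{1+P}\Big).\tag{1}$$
It assumes that the sampled residuals have bounded second moments and that every local operator is conservative. The second assumption makes the problem an instance of non-convex minimization. It excludes, for example, a game with an arbitrarily weak non-potential interaction.

General expansive operators are hard: approximating a Brouwer fixed point takes exponentially many queries (Hirsch et al., 1989; Rubinstein, 2016). On an invariant convex set of diameter $D$, Diakonikolas (2025) efficiently approaches the residual $(L-1)D$, which is informative when the Lipschitz constant $L$ is below two. She also solves a class of gradually expansive problems. Work on games instead measures the distance to a potential game (Candogan et al., 2013), in particular through line integrals and the asymmetry of second derivatives (Guo et al., 2025). These results do not identify the best residual attainable for a given asymmetry.

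Bias is better understood for gradient fields. Ajalloeian and Stich (2020) obtain a floor of order $\beta^2/(1-P)$ for one agent. Shyam and Bullins (2026) give lower bounds, up to constants, for zero-respecting methods under absolute bias. Decentralized methods are analyzed by Jiang et al. (2025) and Xu et al. (2026). The latter obtain linear speedup with uncompressed communication for $P\le1/256$, and the floor in their bound is at least $16\beta^2+64P\zeta^2$.

This paper determines the joint effect of bias and non-conservativeness. The contributions are as follows.

1. Theorem 1 extends (1) to Lipschitz operators that need not be conservative, without a second moment bound. The rate is $\mathcal O(1/\sqrt T)$, the noise term has linear speedup, and every $P<1$ is allowed.
2. Theorem 2 gives a matching lower bound on the floor, with the same constants. It applies even to centralized algorithms, and to operators that map a known compact convex set into itself.
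3. Theorem 3 covers nearly non-expansive operators. For unbiased oracles and every $L\ge1$, the three theorems show that the best dimension-free floor is $\Theta(\min\{\omega,L-1\}\Delta)$.

Section 2 formulates the problem and Section 3 states the results. Section 4 gives two examples, Section 5 concludes, and Section 6 contains the proofs.

*Notations:* $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$. $Id$ is the identity operator, $\Pi_R$ is the projection onto the centered ball of radius $R$, and $J$ is the planar rotation by $\pi/2$. Constants in $\mathcal O(\cdot)$ depend neither on $T$ nor on the dimension.

## 2 Preliminaries and Problem Formulation

### 2.1 Graph Theory

The $N\ge2$ agents communicate over a directed graph with a nonnegative mixing matrix $\mathbf W=[w_{ij}]$. For $i\ne j$, we have $w_{ij}>0$ exactly when $i$ receives from $j$. Let $\kappa=1-\lambda_2((\mathbf W+\mathbf W^\top)/2)$, where $\lambda_2$ is the second largest eigenvalue. Assumption 1 below gives $0<\kappa\le2$ and $\|\mathbf W\|_2=1$.

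### 2.2 Problem Formulation

Agent $i$ holds $\mathcal T_i:\mathbb R^n\to\mathbb R^n$, and the network seeks a fixed point of $\mathcal T=\frac1N\sum_i\mathcal T_i$. Write $g_i=Id-\mathcal T_i$ and $g=Id-\mathcal T$. The local iterates $x_i^t$ are evaluated by
$$\mathcal R_T=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|x_i^t-\mathcal T(x_i^t)\|^2 .$$
For a Lipschitz field $v$, define its *surrogate function* and its *rotation* by
$$\mathcal G[v](x)=\int_0^1\langle v(ux),x\rangle\,du,\qquad \operatorname{rot}(v)=\operatorname*{ess\,sup}_x\tfrac12\|\nabla v(x)-\nabla v(x)^\top\|_2 .$$
Gradient fields have rotation zero. The rotation never exceeds the Lipschitz constant.

### 2.3 Standard Assumptions

**Assumption 1.** The graph is strongly connected and $\mathbf W$ is doubly stochastic.

**Assumption 2.** Each $\mathcal T_i$ is $L$-Lipschitz. We put $\ell=1+L$.

**Assumption 3.** For all $x$, $\frac1N\sum_i\|\mathcal T_i(x)-\mathcal T(x)\|^2\le\zeta^2$.

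**Assumption 4.** Agent $i$ has an oracle $\widetilde{\mathcal T}_i$, with samples independent across agents and calls. For some $P\in[0,1)$, some $\beta,\sigma,M\ge0$ and all $x$,
$$\|\mathbb E\widetilde{\mathcal T}_i(x,\xi_i)-\mathcal T_i(x)\|^2\le\beta^2+P\|g_i(x)\|^2,$$
$$\mathbb E\|\widetilde{\mathcal T}_i(x,\xi_i)-\mathbb E\widetilde{\mathcal T}_i(x,\xi_i)\|^2\le\sigma^2+M\|g_i(x)\|^2 .$$

**Assumption 5.** There are $\Delta>0$ and $\omega\in[0,L]$ such that $\mathcal G[g]\ge-\Delta$ and $\operatorname{rot}(g)\le\omega$.

**Remark 1.** The rotation bound only names a parameter, since $\omega=L$ is always valid. It concerns the global operator alone. Li et al. (2026) have $\omega=0$. Their proof also uses a lower bound on the surrogate, namely $\mathcal G[g]\ge\mathcal G[g](x^*)$ for a fixed point $x^*$. Their mean square error condition implies our variance condition. Independence across agents is used only for the speedup. Without it, Theorem 1 holds with $N$ replaced by $1$ in (4) and (5).

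### 2.4 Communication-Efficient Scheme

**Assumption 6.** The compressor uses fresh randomness. For some $r>0$, $\varphi\in(0,1]$, $\delta\ge0$ and all $x$,
$$\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2+\delta^2 .$$

Messages are sent at the times of a deterministic set $\mathcal I_T\subseteq[T]$ that meets every block of $\mathcal H$ consecutive integers in $[T]$.

## 3 Main Result

### 3.1 Algorithm Design

We use the iteration of Li et al. (2026), whose compressed consensus step goes back to Koloskova et al. (2019).

**Algorithm 1.** Set $x_i^0=\hat x_i^0=0$. For $t=0,\dots,T-1$, each agent $i$ performs the following steps.

1. Compute $d_i^t=x_i^t-\widetilde{\mathcal T}_i(x_i^t,\xi_i^t)$ and $z_i^{t+1}=x_i^t-\eta d_i^t$.
2. If $t+1\in\mathcal I_T$, set $x_i^{t+1}=z_i^{t+1}+\gamma\sum_jw_{ij}(\hat x_j^t-\hat x_i^t)$ and broadcast $c_i^t=\mathcal C((x_i^{t+1}-\hat x_i^t)/\eta)$. Then set $\hat x_j^{t+1}=\hat x_j^t+\eta c_j^t/r$ for $j=i$ and for all in-neighbors $j$.
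3. Otherwise, set $x_i^{t+1}=z_i^{t+1}$ and keep every $\hat x_j$ unchanged.

The new element is the step size. Given a base step $\eta_0>0$, we take
$$\frac1\eta=\frac1{\eta_0}+\frac{2\omega T}{\pi}.\tag{2}$$
Thus $\omega\eta T<\pi/2$: the run stops before a rotation of angular speed $\omega$ completes a quarter turn.

### 3.2 Surrogate Function

For a non-conservative field, $g$ is not the gradient of $\mathcal G[g]$, so the usual descent argument fails. We replace it by an inequality for whole trajectories.

**Lemma 1.** *Let $g$ be Lipschitz with $\operatorname{rot}(g)\le\omega$. Every polygonal path $\mathcal P$ of length $S$ from $0$ to $x$ satisfies*
$$\Big|\int_{\mathcal P}\langle g(u),du\rangle-\mathcal G[g](x)\Big|\le\frac\omega\pi S^2 .$$

The proof is in Appendix 6.1.

### 3.3 Convergence Analysis

Define the floor
$$\mathcal F=\frac{\beta^2+P\zeta^2+\frac4\pi\omega\Delta}{1-P},\tag{3}$$
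and put
$$\bar\sigma^2=\sigma^2+M(\zeta^2+\mathcal F),\qquad \chi=\frac{4\mathcal H}{\gamma\kappa},\qquad C_1=\frac{100\,\ell\chi\sqrt{1+M}}{1-P},\qquad \bar x^t=\frac1N\sum_ix_i^t .$$

**Theorem 1.** *Let Assumptions 1–6 hold. Run Algorithm 1 with $0<\gamma\le\varphi/16$ and the step (2), where*
$$4\ell\eta_0\le1,\qquad 84\ell M\eta_0\le N(1-P),\qquad C_1\eta\le1 .\tag{4}$$
*Define $B_T>0$ by*
$$B_T^2=\mathcal F+\frac1{1-P}\Big(\frac{4\Delta}{\eta_0T}+\frac{84\,\ell\eta_0\bar\sigma^2}{N}\Big).\tag{5}$$
*Then the consensus error and the residual satisfy*
$$\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|x_i^t-\bar x^t\|^2\le100(1+M)\chi^2\eta^2(B_T+\zeta+\sigma+\delta)^2,\tag{6}$$
$$\sqrt{\mathcal R_T}\le B_T+C_1\eta\,(B_T+\zeta+\sigma+\delta).\tag{7}$$
*In particular, for $\eta_0=b\sqrt{N/T}$ with any fixed $b>0$ and all large $T$,*
$$\mathcal R_T\le\mathcal F+\mathcal O(1/\sqrt T).\tag{8}$$

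The proof is in Appendix 6.2.

**Remark 2.** For $\omega=0$, (8) removes the logarithm from (1). It also lowers the floor, which in the proof of (1) is at least $16(\beta^2+2P\zeta^2)/(1-P^2)$. Our step depends on the horizon. If the horizon is unknown, restarting from $0$ with doubling horizons and reporting the last completed run preserves (8).

**Remark 3.** Let $\bar\sigma>0$ and $b^2=\Delta/(21\ell\bar\sigma^2)$. If $\omega>0$ or $\mathcal F=0$, then (7) gives $\mathcal R_T\le B_T^2+o(T^{-1/2})$. Since $8\sqrt{21}<37$, for large $T$ we get
$$\mathcal R_T\le\mathcal F+\frac{37}{1-P}\sqrt{\frac{\ell\Delta\bar\sigma^2}{NT}} .$$
This bound involves neither the graph, nor the compressor, nor $\mathcal H$.

For $\mathcal F=M=0$ and $L\ge2$, its order is optimal. Arjevani et al. (2023, Theorem 3) show that, for small $\epsilon$, reaching $\mathbb E\|\nabla F\|\le\epsilon$ takes $\Omega(\ell'\Delta\sigma'^2\epsilon^{-4})$ unbiased samples of variance $\sigma'^2$, where $F$ is $\ell'$-smooth with initial gap $\Delta$. Take $g_i=\nabla F$, $\ell'=L-1$ and $\sigma'=\sigma/(1-\sqrt P)$. Multiplying their samples by $1-\sqrt P$ gives an oracle satisfying Assumption 4.

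The next theorem shows that no constant in (3) can be reduced. An algorithm may now call any agent's oracle at adaptively chosen points, with no limit on communication.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\Lambda\ge1$, depending only on $\varepsilon$, with the following property. Let $N\ge2$, $\Delta>0$, $\beta,\zeta,\omega\ge0$, $P\in[0,1)$ and $K\ge1$. Suppose that*
$$L\ge1+\Lambda\mathcal F/\Delta,\qquad n\ge\Lambda\ln(2K).$$
*For every randomized algorithm making at most $K$ oracle calls, there is an instance satisfying Assumptions 2–5 with $\sigma=M=0$ on which its output $x_{\rm out}$ obeys*
$$\mathbb E\|x_{\rm out}-\mathcal T(x_{\rm out})\|^2\ge(1-\varepsilon)\mathcal F .$$
*In this instance the $g_i$ are bounded, and $\mathcal T$ maps a compact convex set, fixed in advance, into itself. In particular, $\mathcal T$ has a fixed point.*

The proof is in Appendix 6.3.

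**Remark 4.** A uniformly chosen iterate of Algorithm 1 has mean squared residual $\mathcal R_T$ and uses $NT$ calls. Hence the level $(1+\varepsilon)\mathcal F$ is reached with a number of calls independent of $n$ when $\mathcal F>0$, whereas going below $(1-\varepsilon)\mathcal F$ takes $e^{\Omega(n)}$ calls in the regime of Theorem 2.

Some condition on $L$ is necessary in Theorem 2, because rotation is harmless for non-expansive operators. The classical device of shrinking an operator to a contraction (Goebel, 1973; see also Diakonikolas, 2025) quantifies this.

**Theorem 3.** *Let Assumptions 1–6 hold with $\beta=P=0$, and let $L'>L\ge1$. Run Algorithm 1 on the oracles $\widetilde{\mathcal T}_i/L'$ with $0<\gamma\le\varphi/16$ and $\eta=T^{-1/2}$. For large $T$, the residual of the original operator satisfies*
$$\mathcal R_T\le\frac{2(L'-1)^2\Delta}{2L'-L-1}+\mathcal O(T^{-1/4}).$$

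The proof is in Appendix 6.4.

**Remark 5.** The first term tends to $2(L-1)\Delta$ as $L'\downarrow L$. With unbiased oracles, every level above $\min\{\frac4\pi\omega,2(L-1)\}\Delta$ is therefore attainable at a dimension-free cost. Theorem 2, applied with $\varepsilon=1/2$ and rotation $\min\{\omega,\pi(L-1)/(4\Lambda)\}$, matches this up to an absolute constant for all $L\ge1$.

## 4 Examples

Both examples are computed exactly, without simulation.

### 4.1 Operators with Bounded Range

If $\|\mathcal T(x)\|\le R$ for all $x$, then $\mathcal G[g](x)\ge\frac12\|x\|^2-R\|x\|\ge-R^2/2$. With unbiased oracles, Theorem 1 gives $\limsup_T\sqrt{\mathcal R_T}\le R\sqrt{2\omega/\pi}$, however large $L$ is. This is small for nearly conservative operators, including those with $L\ge2$, for which the bound $(L-1)D$ gives no information.

### 4.2 Pure Rotation

Let $g_i(x)=\omega Jx$ with $\omega>0$, and let the oracles have additive centered noise of variance $\sigma^2>0$. Then $\mathcal G[g]\equiv0$. For steps $\eta_s$,
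$$\mathbb E\|g(\bar x^t)\|^2=\frac{\sigma^2}N\Big(\prod_{s<t}(1+\omega^2\eta_s^2)-1\Big).$$
With the steps $b/\sqrt{s+a}$ used for (1), this diverges. With the constant step $b/\sqrt T$, its time average tends to a positive limit. With (2), it is at most $\frac{\sigma^2}N(e^{\pi^2/(4T)}-1)$, which tends to zero. So the usual step sizes do not suffice for Theorem 1.

## 5 Conclusion

The communication-efficient KM iteration extends to non-conservative expansive operators once its total step length is limited. It then attains the floor (3), which is the exact dimension-free limit as $(L-1)\Delta/\mathcal F\to\infty$. The exact floor for smaller $L$ is not determined here. We also do not claim that the dependence of (7) on the network and the compressor is optimal.

## 6 Appendix

For random sequences $(a^t)$ and $(a_i^t)$, define the norms
$$[\![a]\!]^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|a^t\|^2,\qquad [\![a_i]\!]^2=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|a_i^t\|^2 .$$
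Put $c=[\![x_i-\bar x]\!]$. All second moments below are finite, by induction on $t$ and Assumptions 2, 4 and 6.

### 6.1 Useful Lemmas

We use the isoperimetric inequality in the following form (Hurwitz, 1902; Osserman, 1978). A closed planar polygon of length $S$, simple or not, has signed area at most $S^2/(4\pi)$.

**Proof of Lemma 1.** Mollification preserves the rotation bound and converges uniformly, so we may assume that $g$ is smooth. Let $0=y^0,\dots,y^k=x$ be the vertices of $\mathcal P$. The difference to be bounded is the sum of the circulations of $g$ around the triangles $(0,y^j,y^{j+1})$. By Green's theorem in the plane of each triangle, its absolute value is at most $2\omega\mathcal A$, where $\mathcal A$ is the total area of the triangles.

Unfold these triangles into one plane, keeping the common vertex at $0$ and always turning counterclockwise. The path becomes a planar path of length $S$ that starts at $0$ and sweeps signed area $\mathcal A$ about $0$. Reflect it in a line through its two endpoints and traverse the reflection backwards. This gives a closed polygon of length $2S$ and signed area $2\mathcal A$. Hence $\mathcal A\le S^2/(2\pi)$. ∎

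The next lemma treats the consensus step as a gradient-type step taken at a compressed copy, in the spirit of Gruntkowska et al. (2023).

**Lemma 2.** *Under Assumptions 1 and 6, if $0<\gamma\le\varphi/16$, then $c\le\chi\eta(\sqrt2\,[\![d_i]\!]+\delta)$.*

**Proof.** Let $\mathbf Y,\mathbf E,\mathbf D$ have rows $x_i^t-\bar x^t$, $x_i^t-\hat x_i^t$ and $d_i^t$, respectively. Put $\mathbf A=\mathbf I-\mathbf W$, $q=\langle\mathbf Y,\mathbf{AY}\rangle$ and $\mathbf U=\mathbf A(\mathbf Y-\mathbf E)$. Then $q\ge\kappa\|\mathbf Y\|_{\rm F}^2$. Since $\|\mathbf W\|_2=1$,
$$\|\mathbf{AY}\|_{\rm F}^2\le2q,\qquad\|\mathbf A^\top\mathbf Y\|_{\rm F}^2\le2q,\qquad\|\mathbf U\|_{\rm F}^2\le4q+8\|\mathbf E\|_{\rm F}^2 .$$
Young's inequality gives $2\langle\mathbf A^\top\mathbf Y,\mathbf E\rangle\le q+2\|\mathbf E\|_{\rm F}^2$, and then
$$\|\mathbf Y-\gamma\mathbf U\|_{\rm F}^2\le\|\mathbf Y\|_{\rm F}^2-\gamma q+2\gamma\|\mathbf E\|_{\rm F}^2+\gamma^2\|\mathbf U\|_{\rm F}^2,$$
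$$(1-\varphi)\|\mathbf E-\gamma\mathbf U\|_{\rm F}^2\le(1-\tfrac\varphi2)\|\mathbf E\|_{\rm F}^2+(\tfrac2\varphi-1)\gamma^2\|\mathbf U\|_{\rm F}^2 .$$
As $\gamma\le\varphi/16$, the sum of the two left sides is at most
$$\|\mathbf Y\|_{\rm F}^2-\tfrac\gamma2q+(1-\tfrac\varphi2+3\gamma)\|\mathbf E\|_{\rm F}^2\le(1-\tfrac{\gamma\kappa}2)\big(\|\mathbf Y\|_{\rm F}^2+\|\mathbf E\|_{\rm F}^2\big).\tag{9}$$
If $t+1\in\mathcal I_T$, the next values of $\mathbf Y$ and $\mathbf E$ satisfy
$$\mathbf Y^+=\mathbf Y-\gamma\mathbf U-\eta(\mathbf I-\tfrac1N\mathbf 1\mathbf 1^\top)\mathbf D,\qquad\mathbb E\|\mathbf E^+\|_{\rm F}^2\le(1-\varphi)\mathbb E\|\mathbf E-\gamma\mathbf U-\eta\mathbf D\|_{\rm F}^2+N\eta^2\delta^2 .$$
Otherwise $\mathbf Y^+=\mathbf Y-\eta(\mathbf I-\frac1N\mathbf 1\mathbf 1^\top)\mathbf D$ and $\mathbf E^+=\mathbf E-\eta\mathbf D$.

Let $\Psi_t^2=\frac1N\mathbb E(\|\mathbf Y\|_{\rm F}^2+\|\mathbf E\|_{\rm F}^2)$ and $u_t=\eta(\frac2N\mathbb E\|\mathbf D\|_{\rm F}^2)^{1/2}+\eta\delta$. By (9) and Minkowski's inequality, $\Psi_{t+1}\le(1-\gamma\kappa/4)\Psi_t+u_t$ at communication times. At other times, $\Psi_{t+1}\le\Psi_t+u_t$. Since $\Psi_0=0$,
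$$\Psi_t\le\sum_{j<t}(1-\gamma\kappa/4)^{\lfloor(t-1-j)/\mathcal H\rfloor}u_j .$$
The kernel sums to $\chi$. Young's convolution inequality gives $\sum_{t<T}\Psi_t^2\le\chi^2\sum_{t<T}u_t^2$, and the claim follows. ∎

Applying Lemma 1 directly to a noisy trajectory would charge every noise increment to its length. We therefore apply it to a smoothed trajectory. This is a variant of the perturbed iterate technique (Mania et al., 2017).

**Lemma 3.** *Let Assumptions 2 and 5 hold, and let $\eta$ satisfy (2) with $4\ell\eta_0\le1$. Let $x^0=0$ and $x^{t+1}=x^t-\eta(h^t+e^t)$. For a filtration $(\mathscr F_t)$, suppose that $h^t$ is $\mathscr F_t$-measurable, $e^t$ is $\mathscr F_{t+1}$-measurable, both are square integrable, and $\mathbb E[e^t|\mathscr F_t]=0$. Then*
$$[\![g(x)]\!]^2\le[\![h-g(x)]\!]^2+\frac4\pi\omega\Delta+\frac{2\Delta}{\eta_0T}+42\,\ell\eta_0[\![e]\!]^2 .$$

**Proof.** Put $\tau=\eta T$, $\theta=\eta/\eta_0\in(0,1]$, $H=[\![h]\!]$ and $\nu^2=\eta\ell[\![e]\!]^2$. By (2), $\omega\tau/\pi=(1-\theta)/2$. Also $\eta\ell\le\theta/4$.

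Define $m^0=0$ and $m^{t+1}=(1-\eta\ell)m^t-\eta e^t$. Summing the inequalities $\mathbb E\|m^{t+1}\|^2\le(1-\eta\ell)\mathbb E\|m^t\|^2+\eta^2\mathbb E\|e^t\|^2$ gives
$$\ell[\![m]\!]\le\nu,\qquad\mathbb E\|m^T\|^2\le\tau\nu^2/\ell .\tag{10}$$
The points $y^t=x^t-m^t$ satisfy $y^{t+1}=y^t-\eta v^t$, where $v^t=h^t-\ell m^t$. Thus $y^{t+1}$ is $\mathscr F_t$-measurable, and $[\![v]\!]\le H+\nu$.

Apply Lemma 1 to the path $y^0,\dots,y^T,x^T$, which has length $S=\eta\sum_{t<T}\|v^t\|+\|m^T\|$. Since $g$ is $\ell$-Lipschitz,
$$-\Delta-\frac\omega\pi S^2\le\sum_{t<T}\langle g(y^t),y^{t+1}-y^t\rangle+\langle g(y^T),m^T\rangle+\frac{\ell\eta^2}2\sum_{t<T}\|v^t\|^2+\frac\ell2\|m^T\|^2 .$$
Summation by parts rewrites the inner products on the right as
$$\sum_{t<T}\Big(\langle g(y^t),x^{t+1}-x^t\rangle+\langle g(y^{t+1})-g(y^t),m^{t+1}\rangle\Big).$$
Conditioning on $\mathscr F_t$ removes $e^t$ from the $t$-th summand. Its expectation is therefore at most
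$$-\eta\,\mathbb E\langle g(x^t),h^t\rangle+\eta\ell\,\mathbb E\big[\|m^t\|(\|h^t\|+\|v^t\|)\big].$$
Let $I=\frac1T\sum_{t<T}\mathbb E\langle g(x^t),h^t\rangle$. Dividing by $\tau$ and using (10) and the Cauchy–Schwarz inequality, we obtain
$$I\le\frac\Delta\tau+\frac{\omega\,\mathbb ES^2}{\pi\tau}+\nu(2H+\nu)+\frac{\eta\ell}2(H+\nu)^2+\frac{\nu^2}2 .$$
Moreover, $(\mathbb ES^2)^{1/2}\le\tau(H+\nu)+\nu\sqrt{\tau/\ell}$ and $\omega\le\ell$. Hence
$$\frac{\omega\,\mathbb ES^2}{\pi\tau}\le\Big(\sqrt{\tfrac{1-\theta}2}\,H+\sqrt2\,\nu\Big)^2\le\frac{1-\theta}2H^2+2\nu H+2\nu^2 .$$
It follows that
$$2I\le\frac{2\Delta}\tau+\Big(1-\frac\theta2\Big)H^2+8\nu H+10\nu^2\le\frac{2\Delta}\tau+H^2+\frac{42\nu^2}\theta .$$
Finally, substitute $2I=[\![g(x)]\!]^2+H^2-[\![h-g(x)]\!]^2$, $\frac1\tau=\frac1{\eta_0T}+\frac{2\omega}\pi$ and $\nu^2/\theta=\ell\eta_0[\![e]\!]^2$. ∎

### 6.2 Proof of Theorem 1

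Let $\mathscr F_t$ be the history before the samples of iteration $t$. Write $\frac1N\sum_id_i^t=h^t+e^t$, where $h^t$ is the conditional mean. Since $\mathbf W$ is doubly stochastic, $\bar x^{t+1}=\bar x^t-\eta(h^t+e^t)$.

Put $G=[\![g(\bar x)]\!]$ and $Q=[\![g_i(x_i)]\!]$. Assumptions 2–4 give
$$Q\le\sqrt{G^2+\zeta^2}+\ell c,\qquad[\![h-g(\bar x)]\!]\le\sqrt{\beta^2+PQ^2}+\ell c,$$
$$[\![e]\!]^2\le\frac{\sigma^2+MQ^2}N,\qquad[\![d_i]\!]\le(2+\sqrt M)Q+\beta+\sigma .\tag{11}$$
Define
$$P'=P+\frac{42\ell\eta_0M}N,\qquad A_0=\beta^2+\frac4\pi\omega\Delta+\frac{2\Delta}{\eta_0T}+\frac{42\ell\eta_0\sigma^2}N .$$
By (4), $1-P'\ge(1-P)/2$. Lemma 3 and the triangle inequality in $\mathbb R^2$ give
$$G\le\sqrt{A_0+P'Q^2}+\ell c\le\Phi(G)+2\ell c,\qquad\text{where }\Phi(z)=\sqrt{A_0+P'\zeta^2+P'z^2}.$$
The map $\Phi$ is $\sqrt{P'}$-Lipschitz. Its fixed point $G_*$ satisfies
$$G_*^2=\frac{A_0+P'\zeta^2}{1-P'}=\mathcal F+\frac1{1-P'}\Big(\frac{2\Delta}{\eta_0T}+\frac{42\ell\eta_0\bar\sigma^2}N\Big)\le B_T^2 .$$
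Consequently,
$$G\le B_T+\frac{2\ell c}{1-\sqrt{P'}}\le B_T+\frac{8\ell c}{1-P}.$$
With $u=10\ell c/(1-P)$, we conclude that
$$\sqrt{\mathcal R_T}\le G+\ell c\le B_T+u,\qquad Q\le B_T+\zeta+u .$$

It remains to bound $u$. Use Lemma 2 and (11), together with $\beta\le B_T$ and $\sqrt2(3+\sqrt M)\le5\sqrt{1+M}$. This gives
$$u\le\tfrac12C_1\eta\,(B_T+u+\zeta+\sigma+\delta).$$
Since $C_1\eta\le1$, we get $u\le C_1\eta(B_T+\zeta+\sigma+\delta)$, which proves (6) and (7). For $\eta_0=b\sqrt{N/T}$, condition (4) holds for large $T$, and (8) follows from $\eta\le\eta_0$. ∎

### 6.3 Proof of Theorem 2

The hard instance combines three parts. A planar field produces the constant $4/\pi$, a high-dimensional map hides the fixed point, and one further coordinate is concealed by the bias.

The planar field has a spiral valley. The valley first follows a semicircle, which is the extremal curve of Lemma 1, and then winds outwards while the surrogate grows.

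**Lemma 4.** *For $\epsilon\in(0,1)$ and $E,D>0$, there are $R>0$ and a bounded Lipschitz field $V$ on $\mathbb R^2$ with $\operatorname{rot}(V)\le1$ such that:*

*(a) $\mathcal G[V]\ge-\pi/4-2\epsilon$ everywhere, and $\mathcal G[V](p)\ge E$ for $\|p\|\ge R$;*

*(b) $\|V(p)\|\ge1-\epsilon$ for $\|p\|\le R+D$;*

*(c) $\langle V(p),p\rangle=\|p\|$ for all sufficiently large $\|p\|$.*

**Proof.** Let $k_0=1/\epsilon$ and $\rho_1=k_0/\sqrt{1+k_0^2}$. Define $k_*(\rho)=\rho/\sqrt{1-\rho^2}$ on $[0,\rho_1]$ and $k_*(\rho)=k_0$ afterwards. The function $\rho k_*-\sqrt{1+k_*^2}$ equals $-\sqrt{1-\rho^2}$ on $[0,\rho_1]$ and $k_0(\rho-1/\rho_1)$ afterwards. Its integral over any interval $[0,\rho]$ is thus at least
$$-\frac\pi4-\frac{k_0}2\Big(\frac1{\rho_1}-\rho_1\Big)^2\ge-\frac\pi4-\frac\epsilon2 .$$
Choose a smooth function $k$ with $|k-k_*|\le\epsilon/4$ that vanishes near $0$ and equals $k_0$ on $[1,\infty)$. Set
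$$F(\rho)=\int_0^\rho\Big(uk(u)-\sqrt{1+k(u)^2}\Big)du,\qquad\vartheta(\rho)=\int_0^\rho\frac{k(u)}u\,du .$$
Then $F\ge-\pi/4-\epsilon$ and $F(\rho)\to\infty$. Choose, in this order:

- $R\ge E+1$ with $F\ge E+1$ on $[R,\infty)$, and put $R_1=R+D$;
- $A>\max\{2\sqrt{1+\max k^2},\,(R_1+1)^2/\epsilon\}$;
- $\rho_0\in(0,\epsilon/A]$ with $k=0$ on $[0,2\rho_0]$.

In polar coordinates $(\rho,\theta)$ for $p=(p_1,p_2)$, define
$$U(p)=\begin{cases}F(\rho)+A\rho\big(1-\cos(\theta-\vartheta(\rho))\big),&\rho\ge\rho_0,\\[2pt](A-1)\dfrac{\rho^2+\rho_0^2}{2\rho_0}-Ap_1,&\rho\le\rho_0 .\end{cases}$$
Near $\rho_0$ the first expression is $(A-1)\rho-Ap_1$, so the two pieces match to first order. Hence $\nabla U$ is locally Lipschitz. Also $U(p)\ge F(\rho)$ and $0\le U(0)\le\epsilon$.

Let $\phi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,R_1]$ and to $0$ on $[R_1+1,\infty)$. Put
$$\widetilde U=\phi(\rho)U+(1-\phi(\rho))\rho,\qquad V=\nabla\widetilde U-J\Pi_{R_1}.$$
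This field is bounded and Lipschitz. The map $J\Pi_{R_1}$ is $1$-Lipschitz, and its value at $p$ is orthogonal to $p$. Therefore $\operatorname{rot}(V)\le1$ and $\mathcal G[V]=\widetilde U-U(0)$. This gives (a) and (c).

For $\rho\le\rho_0$ we have $\partial U/\partial p_1\le-1$, so $\|V\|\ge1-\rho_0\ge1-\epsilon$. For $\rho_0\le\rho\le R_1$, write $\alpha=\theta-\vartheta(\rho)$. The angular and radial components of $V$ satisfy
$$V_\theta=A\sin\alpha-\rho,\qquad V_\rho+kV_\theta=-\sqrt{1+k^2}+A(1-\cos\alpha).$$
Note that $|V_\rho+kV_\theta|\le\sqrt{1+k^2}\,\|V\|$, and suppose that $\|V\|<1$. The first identity gives $|\sin\alpha|\le(R_1+1)/A$. The second gives $A(1-\cos\alpha)\le2\sqrt{1+k^2}<A$, so $\cos\alpha>0$. Thus $A(1-\cos\alpha)\le A\sin^2\alpha\le\epsilon$. The second identity now yields $\|V\|\ge1-\epsilon$, which proves (b). ∎

The next lemma is a version of the known Euclidean Brouwer lower bound (Rubinstein, 2016). We prove the high-probability form that we need. The proof uses the tube construction of Hirsch et al. (1989) and random hidden directions as in Carmon et al. (2020).

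**Lemma 5.** *There are absolute constants $C_0\ge1$ and $c_0\in(0,1)$ with the following property. If $\epsilon\in(0,1)$ and $n'\ge20000\ln(2K^2/\epsilon)$, there is a random map $f:\mathbb R^{n'}\to\mathbb R^{n'}$ that is always $C_0$-Lipschitz and bounded by $C_0$. For any deterministic rule making adaptive queries $q^1,\dots,q^K$ to $f$, with probability at least $1-\epsilon$,*
$$\|q^j-f(q^j)\|\ge c_0\quad\text{for all }j\in[K].$$

**Proof.** *The curve.* Let $u_1,\dots,u_K$ be independent and uniform on $\{\pm1/\sqrt{n'}\}^{n'}$, and let $u_0=0$. Call them nearly orthogonal if $|\langle u_j,u_k\rangle|\le1/100$ for all $j\ne k$. If this fails, set $f=0$. Otherwise define a $C^1$ curve on $[1/2,K]$ by $\Gamma(s)=(s-\frac12)u_1$ for $s\le1$, and by
$$\Gamma(k+a)=\tfrac{(1-a)^2}2u_{k-1}+\big(\tfrac12+a-a^2\big)u_k+\tfrac{a^2}2u_{k+1},\qquad k\in[K-1],\ a\in[0,1].$$
Then $\|\Gamma\|\le1$, $\|\Gamma'\|\le2$, and $\Gamma'$ is $4$-Lipschitz. There is an absolute constant $c_1\in(0,1]$ such that
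$$\|\Gamma(s)-\Gamma(s')\|\ge c_1\min\{1,|s-s'|\},\tag{12}$$
$$\|(1-\lambda)\Gamma(s)+\lambda\Gamma'(s)\|\ge c_1\qquad(s\ge1,\ \lambda\in[0,1]).\tag{13}$$
Indeed, each expression involves at most six of the vectors $u_1,\dots,u_K$, whose Gram matrix has eigenvalues in $[0.95,1.05]$. So it suffices to treat orthonormal vectors. In that case, increasing $s\ge2$ by one just shifts the coordinates.

For (12) with $|s-s'|\le3$, we may therefore take $s,s'\le6$ and use $\sum_{k\le6}k\langle\Gamma(s),u_k\rangle=s-\frac12$. For $s'\ge s+3$, coordinate $\lfloor s'\rfloor$ of the difference has magnitude at least $1/2$. In (13), coordinate $\lceil s\rceil$ is positive, and compactness of $[1,3]\times[0,1]$ gives a uniform bound.

*Nearest points.* Let $\delta_0=c_1^2/24$, and let $d(q)$ be the distance from $q$ to the curve. Suppose that $d(q),d(q')<3\delta_0$ and $\|q-q'\|\le\delta_0$. Let $\Gamma(s),\Gamma(s')$ be nearest points to $q,q'$, and put $z=\Gamma(s')-\Gamma(s)$. Since $\|z\|\le7\delta_0<c_1$, (12) gives $|s-s'|\le\|z\|/c_1$.

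Optimality gives $\langle q-\Gamma(s),\Gamma'(s)\rangle(s'-s)\le0$. By Taylor's formula, $\langle q-\Gamma(s),z\rangle\le6\delta_0|s-s'|^2$. Adding the symmetric inequality yields
$$\|z\|^2-\langle q'-q,z\rangle\le12\delta_0|s-s'|^2\le\tfrac12\|z\|^2 .$$
Hence $\|z\|\le2\|q-q'\|$. The nearest parameter $s(q)$ is thus unique and locally $(2/c_1)$-Lipschitz on $\{d<3\delta_0\}$.

*The map.* With $d=d(q)$ and $s=s(q)$, put
$$\phi_1=(1-d/\delta_0)_+,\qquad\phi_2=\min\{1,(2-d/\delta_0)_+\},\qquad b=\min\{1,2s-1\}.$$
Define $f(q)=\phi_2\Gamma(s)+(2\phi_1-b\phi_2)\Gamma'(s)$ if $d<3\delta_0$, and $f(q)=0$ otherwise. This map vanishes for $d\ge2\delta_0$. It is bounded and locally Lipschitz with absolute constants, hence globally Lipschitz.

We claim that $\|q-f(q)\|\ge c_0:=\delta_0/4$ unless $d<2\delta_0$ and $s=K$. If $d\ge2\delta_0$, then $\|q-f(q)\|=\|q\|\ge d$, since the curve contains $0$. Otherwise let $s<K$ and $v=q-\Gamma(s)$, so that
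$$q-f(q)=v+(1-\phi_2)\Gamma(s)-(2\phi_1-b\phi_2)\Gamma'(s).$$
There are three cases.

- If $d\le\delta_0/4$, then $\phi_2=1$ and $2\phi_1-b\ge1/2$. As (12) gives $\|\Gamma'\|\ge c_1$, the norm is at least $c_1/2-\delta_0/4$.
- If $d>\delta_0$ and $s>1$, then $\phi_1=0$ and $b=1$. By (13), the norm is at least $c_1-2\delta_0$.
- Otherwise $d>\delta_0/4$, and either $\phi_2=1$ or $s\le1$. For $s>1/2$, the vector $v$ is orthogonal to the other two terms, because $v\perp\Gamma'(s)$ and $\Gamma(s)$ is parallel to $\Gamma'(s)$ when $s\le1$. For $s=1/2$, we have $\Gamma(s)=0$, $b=0$ and $\langle v,\Gamma'(s)\rangle\le0$. In both situations $\langle q-f(q),v\rangle\ge d^2$, so the norm is at least $d$.

*Hiding the endpoint.* Let $f_j$ be the same construction using only $u_1,\dots,u_j$. Consider an auxiliary run in which query $j$ is answered by $f_j$. In this run $q^j$ is independent of $u_j,\dots,u_K$. By Hoeffding's inequality and a union bound, with probability at least $1-2K^2e^{-n'/20000}\ge1-\epsilon$, the vectors are nearly orthogonal and
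$$|\langle q^j,u_k\rangle|\le\|q^j\|/100\quad\text{for all }k\ge j .$$
On this event, suppose that $\|q^j-\Gamma(s)\|<2\delta_0$ with $s\ge1$. Then $\|q^j\|\le2$ and $\langle q^j,u_{\lfloor s\rfloor}\rangle\ge0.49-2\delta_0>0.02$, so $\lfloor s\rfloor<j$. Hence every curve point at distance less than $2\delta_0$ from $q^j$ has parameter $s<j$.

It follows that $f_j(q^j)=f(q^j)$ and $\|q^j-f(q^j)\|\ge c_0$ for every $j$. By induction, the auxiliary run coincides with the true run. ∎

**Proof of Theorem 2.** We construct a random instance on which every deterministic algorithm has the stated expected residual. Averaging over the algorithm's seed then gives the theorem. Fix a small $\epsilon>0$. Take $f$ from Lemma 5 with $n'=n-5$ and $K+1$ queries, which is possible when $\Lambda$ is large.

*(i) The rotational block.* Let $\mu=C_0/c_0$. Apply Lemma 4 with $D=\mu/\epsilon$ and $E=\mu C_0^2/(2c_0)$. For $z=(p,q)\in\mathbb R^2\times\mathbb R^{n'}$, put
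$$g^\circ(z)=\Big(V(p),\ \frac1{c_0}\big[\Pi_{C_0+1}(q/\mu)-\psi(p)f(q/\mu)\big]\Big),\qquad\psi(p)=\min\Big\{1,\frac{(\|p\|-R)_+}D\Big\}.$$
This field is bounded and $\Lambda_0$-Lipschitz, and $\langle g^\circ(z),z\rangle\ge\|z\|-\Lambda_0$. All these bounds depend only on $\epsilon$.

The projection is a gradient field. So both diagonal blocks of $\nabla g^\circ$ have antisymmetric part of norm at most $1$. The only off-diagonal block has norm at most $C_0/(c_0D)=\epsilon$. Thus $\operatorname{rot}(g^\circ)\le1+\epsilon$.

If $\|p\|\le R$, then $\psi$ vanishes on the segment from $0$ to $p$, and the second block contributes a nonnegative amount to $\mathcal G[g^\circ](z)$. For any $p$, it contributes at least
$$\frac\mu{c_0}\int_0^{\|q\|/\mu}\big(\min\{u,C_0+1\}-C_0\big)du\ge-E .$$
Lemma 4(a) therefore gives $\mathcal G[g^\circ]\ge-\pi/4-2\epsilon$.

Finally,
$$\|q/\mu-f(q/\mu)\|\ge c_0\quad\Longrightarrow\quad\|g^\circ(z)\|\ge1-\epsilon .\tag{14}$$
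For $\|p\|\le R+D$, this is Lemma 4(b). Otherwise $\psi(p)=1$ and the bracket has norm at least $c_0$. This follows from the hypothesis if $\|q/\mu\|\le C_0+1$, and from $\|f\|\le C_0$ if not.

For $\omega>0$, set $g^{(1)}(z)=\lambda g^\circ(z/\varrho)$, where $\lambda,\varrho>0$ solve
$$\frac\lambda\varrho=\frac\omega{1+\epsilon},\qquad\lambda\varrho=\frac{(1-\epsilon)\Delta}{\pi/4+2\epsilon}.$$
For $\omega=0$, set $g^{(1)}=0$ and $\lambda=0$. In both cases $\operatorname{rot}(g^{(1)})\le\omega$ and $\mathcal G[g^{(1)}]\ge-(1-\epsilon)\Delta$. The level $a_1=(1-\epsilon)\lambda$ satisfies
$$a_1^2=\iota\cdot\frac4\pi\omega\Delta,\qquad\iota=\frac{(1-\epsilon)^3}{(1+\epsilon)(1+8\epsilon/\pi)}<1 .$$

*(ii) The concealed coordinate.* Let $a_2^2=(\beta^2+P\zeta^2+Pa_1^2)/(1-P)$, so that $a_2^2\le\mathcal F$. If $a_2=0$, set $g^{(2)}=0$. Otherwise put $w_0=\epsilon\Delta/a_2$, draw $w^*$ uniformly from $[-w_0,w_0]$ independently of $f$, and set
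$$g^{(2)}(w)=a_2\,\Pi_1\Big(\frac{w-w^*}{\epsilon w_0}\Big),\qquad w\in\mathbb R .$$
Then $\mathcal G[g^{(2)}]\ge-a_2w_0=-\epsilon\Delta$, and the Lipschitz constant of $g^{(2)}$ is $a_2^2/(\epsilon^2\Delta)$.

*(iii) The instance.* Let $v_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$, so that $\sum_iv_i=0$. For $x=(z,w,y)\in\mathbb R^{n'+2}\times\mathbb R\times\mathbb R^2$, define
$$g_i(x)=\big(g^{(1)}(z),\,g^{(2)}(w),\,\zeta v_i\big),\qquad\mathcal T_i=Id-g_i .$$
Assumptions 3 and 5 hold by construction. Since $\omega\le\mathcal F/\Delta$, Assumption 2 holds when $\Lambda\ge\max\{\Lambda_0,\epsilon^{-2}\}$.

Each of the three blocks $v$ of $g$ is either zero, or is bounded with $\langle v(a),a\rangle\to\infty$ as $\|a\|\to\infty$, uniformly in $f$ and $w^*$. Hence $\|a-v(a)\|\le\|a\|$ outside a fixed ball, and $Id-v$ maps every sufficiently large centered ball into itself. So $\mathcal T$ preserves a fixed product of balls, and Brouwer's theorem applies.

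The oracle is deterministic. It returns $x-(g^{(1)}(z),0,\zeta v_i)$ if $\|g^{(1)}(z)\|\ge a_1$, and it returns $\mathcal T_i(x)$ otherwise. In the first case, $|g^{(2)}|\le a_2$ implies
$$|g^{(2)}(w)|^2\le\beta^2+P\big(\zeta^2+a_1^2+|g^{(2)}(w)|^2\big)\le\beta^2+P\|g_i(x)\|^2 .$$
Thus Assumption 4 holds with $\sigma=M=0$.

*(iv) The residual.* Consider an auxiliary run in which the oracle always gives the first answer. This run is independent of $w^*$, and each call needs at most one evaluation of $f$. Count the output as one more query.

By Lemma 5 and (14), with probability at least $1-\epsilon$, all queries and the output satisfy $\|g^{(1)}\|\ge a_1$. This event depends only on $f$. On it, the auxiliary run is the true run. Conditionally on $f$, the auxiliary output satisfies $|g^{(2)}|=a_2$ with probability at least $1-\epsilon$. Therefore
$$\mathbb E\|g(x_{\rm out})\|^2\ge(1-\epsilon)^2(a_1^2+a_2^2)=(1-\epsilon)^2\,\frac{\beta^2+P\zeta^2+a_1^2}{1-P}\ge(1-\epsilon)^2\iota\,\mathcal F .$$
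Choosing $\epsilon$ with $(1-\epsilon)^2\iota\ge1-\varepsilon$ completes the proof. ∎

### 6.4 Proof of Theorem 3

Let $x'$ be the fixed point of the contraction $\mathcal T/L'$, so that $g(x')=-(L'-1)x'$. For $u\in[0,1]$, the Lipschitz bound gives
$$\langle g(ux'),x'\rangle\le\big(u-L'+L(1-u)\big)\|x'\|^2 .$$
Integrating over $u$ and using $\mathcal G[g](x')\ge-\Delta$, we obtain
$$\|x'\|^2\le\frac{2\Delta}{2L'-L-1}.\tag{15}$$

Put $Z=[\![\bar x-x']\!]$, and let $C$ denote constants that depend only on the parameters. The directions are now $d_i=(1-1/L')x_i+(x_i-\widetilde{\mathcal T}_i)/L'$. Since $[\![g_i(x_i)]\!]\le\|g(x')\|+\zeta+\ell(Z+c)$, Assumption 4 and (15) give $[\![d_i]\!]\le C(1+Z+c)$. For large $T$, Lemma 2 then yields $c\le C\eta(1+Z)$ and $[\![d_i]\!]\le C(1+Z)$.

The field $Id-\mathcal T/L'$ is $(1-L/L')$-strongly monotone, and each $Id-\mathcal T_i/L'$ is $2$-Lipschitz. Expanding $\|\bar x^{t+1}-x'\|^2$, taking expectations and summing gives
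$$2\Big(1-\frac L{L'}\Big)Z^2\le\frac{\|x'\|^2}{\eta T}+4cZ+\eta[\![d_i]\!]^2\le\frac{C(1+Z^2)}{\sqrt T}.$$
Hence $Z=\mathcal O(T^{-1/4})$. The theorem follows from (15) and $\sqrt{\mathcal R_T}\le(L'-1)\|x'\|+\ell(Z+c)$. ∎
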